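\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}

\title{Overlapping Communities from the Optimal Entropy Partition:\\
Recovery in a Sparse Model, Projective Planes in a Dense One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Diffusion Entropy Reducer (DER) of Kozdoba and Mannor looks for overlapping communities by computing an ordinary partition and applying a threshold rule at each vertex. We study the partitions that optimize its cost, for walk length one, in an LFR-type model with $N$ vertices, average degree $d$ and $k\le N/(d\log^3N)$ communities of equal expected size. Each vertex belongs to one or to $m$ communities. We prove that if $d\to\infty$, however slowly, and $d=o(k)$, then every near-optimal partition yields the complete membership list of all but $o(N)$ vertices. This holds for every fixed $m$ and every fixed mixing parameter below one, even if all vertices overlap. Modularity and the map equation do not have this property. The condition $d=o(k)$ cannot be dropped. In the homogeneous model with two communities per vertex and no mixing, if $k$ and $d/k$ tend to infinity, the optimal parts have vanishing overlap with the communities. In the same model, for a large fixed $k=q^2+q+1$ with $q$ a prime power, they are the lines of a projective plane, up to $o(N)$ vertices. The results concern the optimum of the cost, not the time needed to find it.
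\end{abstract}

\section{Introduction}

A community in a graph is a set of vertices that are joined to each other more often than to the other vertices. In many networks a vertex belongs to several communities at once. Most clustering methods cannot express this, since they return a partition. Methods designed for overlap therefore usually fit a generative model with a vector of memberships at every vertex.

Kozdoba and Mannor \cite{KM} proposed a shortcut. Their algorithm, DER, seeks the partition into $k$ parts that carries the most information about where a short random walk goes. Each vertex is then declared a member of all the parts from which a walk is likely to have reached it. On the overlapping LFR benchmarks \cite{LF} this scored higher than four algorithms designed for overlap, while the same rule applied after spectral clustering scored near zero. The theorem in \cite{KM} covers two disjoint communities with degree at least $N^{1/2+\epsilon}$. For overlapping communities the explanation given there is heuristic.

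It is not obvious that the shortcut is sound. If every vertex has $m$ communities, no partition resembles the truth: a part of average size can hold only a $1/m$ fraction of a community. The cost knows neither $m$ nor that there is overlap at all. For the rule to work, the best partition must give almost every community a part of its own, and must share the overlapping vertices evenly among these parts. In this paper we ask whether it does.

Our main result is that in sparse graphs it does. We consider an LFR-type model with $k$ communities of equal expected size and average degree $d$, where $N/k\ge d\log^3N$. If $d\to\infty$ and $d=o(k)$, then every near-optimal partition, followed by the rule of \cite{KM}, gives exactly the right set of communities to all but $o(N)$ vertices. The number of memberships per overlapping vertex, the fraction of such vertices and the mixing parameter are arbitrary constants. No pure vertices are needed, and $k$ may be almost linear in $N$. The condition $d\to\infty$ is necessary for any method, because at bounded degree a positive fraction of the vertices is isolated.

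Next, we show that more edges can destroy this. Suppose that every vertex has two communities, that there is no mixing, and that $d\gg k$. For large $k$ the cost then prefers a finite geometry to the communities. It treats the communities as points, the vertices as pairs of points, and the parts as lines. In this model the optimum therefore changes character when $d$ is of order $k$.

Finally, we show that the choice of cost matters. If all vertices have $m\ge3$ communities, then the same rule, applied to the $k$-part optimum of modularity or of the Infomap cost, is wrong on a positive fraction of the vertices. This happens in the range where the DER cost succeeds.

Like the theorem in \cite{KM}, our results are for walk length one. Unlike it, they describe the optimum and not the iterations. We do not show that the alternating steps of DER, or any other fast procedure, reach a near-optimal partition.

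Section \ref{sec:lit} reviews related work. Section \ref{sec:alg} recalls the cost and the rule. Section \ref{sec:model} defines the model and compares two partitions informally. Section \ref{sec:bounds} states the theorems and outlines the arguments, and the appendix contains the full proofs.

\section{Literature review}
\label{sec:lit}

The DER cost is a hard-assignment form of the information bottleneck \cite{TPB}. The bottleneck was applied to diffusion on graphs in \cite{ZMW}. Two better known costs for partitions are modularity \cite{NG} and the map equation, which is the cost of Infomap \cite{RB}.

For disjoint communities, the question of whether the optimum of a cost recovers the truth goes back to Bickel and Chen \cite{BC}. For fixed $k$, maximizers of the block model likelihood misclassify $o(N)$ vertices as soon as $d\to\infty$ \cite{ZLZ}. Choi, Wolfe and Airoldi \cite{CWA} allow $k=O(\sqrt N)$ at polylogarithmic degree, and Rohe, Qin and Fan \cite{RQF} reach $k=N/\log^5N$ with a regularized likelihood. Efficient recovery of many disjoint communities in sparse graphs is studied in \cite{CMSW}. In all these works the truth is itself one of the candidate partitions.

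Guarantees for overlapping communities have mostly been proved for estimators built for that purpose. The tensor method of \cite{AGHK} needs a degree that grows with $k$. The spectral methods of \cite{ZLZ2,MSC} assume that each community has pure vertices. The algorithms of \cite{AGSS} need communities that are internally fairly dense. For a fixed number of communities, overlap can be encoded in a general block model, whose exact recovery threshold was found in \cite{AS}. Partial recovery of mixed memberships at bounded degree is achieved in \cite{HS}. These methods come with algorithms, which our theorem does not. On the other hand, we know of no published guarantee of almost exact recovery that allows slowly diverging degree, nearly linear $k$ and no pure vertices together.

The work closest in spirit is that of Kapralov, Trevisan and Wrzos-Kaminska \cite{KTW}. They regard the coordinate cuts of the hypercube, which are its sparsest cuts, as overlapping communities, and study their recovery from a random sample of the edges. There one optimal cut corresponds to one coordinate. Here a single partition has to encode all $k$ communities.

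\section{Algorithm}
\label{sec:alg}

Let $G$ be a graph on a set $V$ of $N$ vertices. Write $d_j$ for the degree of $j$, and $d(j,U)$ for the number of neighbours of $j$ in $U\subset V$. Set $d_V=\sum_jd_j$ and $\pi(j)=d_j/d_V$. Unless stated otherwise, a partition is $P=(P_1,\dots,P_k)$, with empty parts allowed. Logarithms are natural, and $\phi(t)=t\log t$ with $\phi(0)=0$.

DER represents each vertex by the distribution of a random walk of length at most $L$, and runs a version of $k$-means on these distributions. We take $L=1$. Let $(X,Y)$ be a uniformly random directed edge, and let $Z$ be the index of the part that contains $X$. As shown in \cite{KM}, DER increases the cost $-d_VH(Y|Z)$. Since $H(Y)$ does not depend on $P$, maximizing this cost is the same as maximizing
\begin{equation}
\label{eq:cost}
I(P)=H(Z)-H(Z|Y)=H(Z)+\frac{\Gamma(P)-\Gamma(\{V\})}{d_V},
\qquad
\Gamma(P)=\sum_{j,s}\phi\big(d(j,P_s)\big).
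\end{equation}
Fix any nonnegative sequence $\varepsilon_N\to0$. We call $P$ \emph{near-optimal} if $I(P)\ge\max_{P'}I(P')-\varepsilon_N$.

The rule of \cite{KM} gives $j$ every label $s$ for which $\Prob(Z=s\,|\,Y=j)$ is at least half of the largest such probability. For $L=1$ its output is
\begin{equation}
\label{eq:rule}
\hat S_j=\Big\{s:\ d(j,P_s)\ge\tfrac12\max_td(j,P_t)\Big\}.
\end{equation}

\section{Model}
\label{sec:model}

\subsection{An overlapping LFR-type model}

Fix an integer $m\ge2$, an overlap fraction $\rho\in[0,1]$ and a mixing parameter $\mu\in[0,1)$. Set $\lambda=1-\mu$ and $n=N/k$. Each vertex $i$ independently receives a set $S_i\subset[k]$. It is a uniform $m$-subset with probability $\rho$. Otherwise it is a uniform singleton, and $i$ is called \emph{pure}. Write $m_i=|S_i|$. The communities are the sets $V_c=\{i:c\in S_i\}$.

Each vertex also receives an independent weight $\omega_i$, from a fixed distribution with mean one and compact support in $(0,\infty)$. Given all this, distinct vertices $i,j$ are joined independently with probability
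\begin{equation}
\label{eq:model}
p_{ij}=\frac dN\,\omega_i\omega_j\Big(\mu+\lambda k\,\frac{|S_i\cap S_j|}{m_im_j}\Big).
\end{equation}
Thus $i$ has expected degree about $d\omega_i$. As in \cite{LF}, a fraction $\lambda$ of this degree is divided equally among the communities of $i$. Unlike in \cite{LF}, edges are independent and the communities have equal expected size. Throughout, $N\to\infty$ and
\begin{equation}
\label{eq:standing}
d\to\infty,\qquad n\ge d\log^3N.
\end{equation}

\subsection{Basic examples}

The calculations in this subsection are informal and are not used in the proofs. Take $m=2$, $\rho=1$, $\mu=0$ and unit weights, so that each $S_i$ is a pair.

First let every vertex join the part named after one of its two communities, chosen at random. A vertex $j$ then sees half of its neighbours in the two parts of $S_j$, so the rule (\ref{eq:rule}) is correct. The other half are scattered over about $\min(d,k)$ parts. Hence $H(Z|Y)\approx\frac12\log\min(d,k)$.

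Now let $k=q^2+q+1$, and identify $[k]$ with the points of a projective plane of order $q$. There are $k$ lines, each with $q+1$ points, and each pair of points lies on exactly one line. The \emph{plane partition} puts $i$ in the part indexed by the line through $S_i$. It is unrelated to the communities in the sense that each part takes only a small share of any one of them. However, the neighbours of a vertex lie in only $2q+1$ parts, so $H(Z|Y)\approx\min(\log d,\frac12\log k)$.

Both partitions have $H(Z)\approx\log k$. The first is much better when $1\ll d\ll k$. When $d\gg k$ the constant terms decide. The conditional entropies are then $\frac12\log k+\frac32\log2$ and $\frac12\log k+\log2$, and the plane is better.

\section{Analytic bounds}
\label{sec:bounds}

Each statement below holds with probability tending to one, simultaneously for all the partitions concerned.

\begin{thm}
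\label{thm:main}
Fix $m\ge2$, $\rho\in[0,1]$, $\mu\in[0,1)$ and the weight distribution. Assume (\ref{eq:standing}) and $d=o(k)$. Then the parts of every near-optimal partition can be numbered so that all but $o(N)$ vertices $j$ satisfy
\[
j\in P_s\ \text{ for some }s\in S_j,\qquad\text{and}\qquad\hat S_j=S_j.
\]
\end{thm}

\begin{thm}
\label{thm:dense}
Let $m=2$, $\rho=1$, $\mu=0$ and $\omega_i\equiv1$. Assume (\ref{eq:standing}) and $d/k\to\infty$.
\begin{enumerate}
\item[(a)] If $k\to\infty$, then every near-optimal partition satisfies
\[
\sum_s\max_c|P_s\cap V_c|=o(N).
\]
\item[(b)] Let $k=q^2+q+1$ be fixed and sufficiently large, and suppose that a projective plane of order $q$ exists. Then every near-optimal partition differs from a plane partition in $o(N)$ vertices. However its parts are numbered, $\hat S_j=S_j$ holds for at most $\big(\frac2{q+1}+o(1)\big)N$ vertices.
\end{enumerate}
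\end{thm}

\begin{thm}
\label{thm:cuts}
Under the assumptions of Theorem \ref{thm:main}, let $\rho=1$ and $m\ge3$. There is $\epsilon>0$ with the following property. If $P$ maximizes modularity, or minimizes the two-level map equation, among partitions with at most $k$ parts, then $\hat S_j\ne S_j$ for at least $\epsilon N$ vertices, however the parts are numbered.
\end{thm}

The proof of Theorem \ref{thm:main} has three steps. The first replaces $\Gamma(P)$ by its expectation, for all partitions at once. A union bound over $k^N$ partitions would need $d\gg\log k$. We avoid this by merging the parts at random into about $d^2$ classes, in the manner of colour coding \cite{AYZ}. A vertex with $d$ neighbours hardly notices the merging.

The second step is the main one. It bounds the contribution of a single part by an affine function of its indicator, minus two penalties. One penalty is for having the wrong size, and the other is for not being contained in a community. The affine terms have the same sum for every partition, and a random assignment of vertices to their own communities attains this sum. So the penalties of a near-optimal partition are negligible. The cost grows with $\log d$, and the bound has to be correct up to an additive $o(1)$. The third step deduces that parts and communities are almost in bijection, and evaluates the rule.

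Theorem \ref{thm:dense} also rests on an inequality for a single part. There a part is a graph on the set of communities, and the extremal graphs are cliques.

We do not determine the optimum when $d/k$ converges to a positive constant, or for $m\ge3$ in the dense range. The overlapping experiments of \cite{KM} have $d$ comparable to $k$, unequal community sizes and $L=2$, so they are not instances of Theorem \ref{thm:main}.

\appendix

\section{Proofs}

\subsection{Preliminaries}

In this subsection we assume only (\ref{eq:standing}). Constants $C$ depend on $m,\rho,\mu$ and the weight distribution, and may change from line to line. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the vertices, sets and partitions involved. We write whp for ``with probability tending to one''. Set
\[
a=1-\rho+\frac\rho m,\qquad b_j=\frac{\lambda\omega_j}{m_j},\qquad
\ell=\Exp[\omega_1\log b_1],\qquad\zeta=\sqrt{\frac{\log N}n}\le\frac1{\sqrt d\,\log N}.
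\]
Fix a constant $A$ with $1/A\le b_j\le A$ for all $j$. For $U\subset V$ define
\[
x(U)=\frac1n\sum_{i\in U}\omega_i,\qquad y(U)=\frac1n\sum_{i\in U}\frac{\omega_i}{m_i}.
\]
We call $x(U)$ the mass of $U$. Note that $\sum_cy(U\cap V_c)=x(U)$.

We have $\Prob(c\in S_j\,|\,m_j)=m_j/k$. So for a fixed bounded function $\varphi$, Bernstein's inequality shows that whp, for all $c$,
\begin{equation}
\label{eq:sizes}
\frac1n\sum_{j\in V_c}\frac{\omega_j}{m_j}\varphi(\omega_j,m_j)=\Exp[\omega_1\varphi(\omega_1,m_1)]+O(\zeta).
\end{equation}
We use this with $\varphi$ equal to $1$, $1/m_j$, $\mathbf 1\{m_j=1\}$ and $\log b_j$. In particular $|V_c|\le Cn$, the pure vertices of $V_c$ have mass $1-\rho+O(\zeta)$, and
\[
y(V_c)=1+O(\zeta),\qquad x(V)=k(1+O(\zeta)),\qquad y(V)=k(a+O(\zeta)).
\]

We condition on memberships and weights that satisfy (\ref{eq:sizes}). Expectations of graph quantities are over the edges only, with sets and partitions held fixed. Define $p_{jj}=O(d/n)$ by (\ref{eq:model}), and set
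\begin{equation}
\label{eq:nu}
\nu_j(U)=\sum_{i\in U}p_{ij}=\frac{d\mu\omega_j}k\,x(U)+d\,b_j\sum_{c\in S_j}y(U\cap V_c).
\end{equation}
Then $\Exp d(j,U)=\nu_j(U)-p_{jj}\mathbf 1\{j\in U\}$ and $\nu_j(V)=d\omega_j(1+O(\zeta))$. Hence $\Exp|d_j-d\omega_j|\le C\sqrt d$. By the inequalities of Chebyshev and Markov, whp
\begin{equation}
\label{eq:deg}
d_V=Nd(1+O(\zeta)),\qquad\sum_j\Big|\pi(j)-\frac{\omega_j}N\Big|=O(d^{-1/3}).
\end{equation}
In particular, any $o(N)$ vertices have total degree $o(Nd)$.

We also have $\Exp\phi(d(j,U))=\sum_{i\in U\setminus\{j\}}p_{ij}\,\Exp\log(1+d(j,U\setminus\{i\}))$. With $\nu=\Exp d(j,U)$, Jensen's inequality therefore gives
\begin{equation}
\label{eq:jensen}
\phi(\nu)\le\Exp\phi(d(j,U))\le\nu\log(1+\nu)\le\phi(\nu)+1.
\end{equation}
Finally, set $K=\lceil d^2\rceil$ and $\tilde\phi(t)=t\log\min(t,K)$.

\begin{lem}[Uniform concentration]
\label{lem:uniform}
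Whp, $|\Gamma(P)-\Exp\Gamma(P)|\le3Nd^{3/4}$ for all partitions $P$, with any number of parts.
\end{lem}

\begin{proof}
Let $R=\sum_jd_j^2/K$. Then $\Exp R\le CN$, so whp $R\le Nd^{3/4}$. Define $\tilde\Gamma$ like $\Gamma$, with $\tilde\phi$ in place of $\phi$. Since $0\le\phi(t)-\tilde\phi(t)\le t^2/K$, we have $0\le\Gamma-\tilde\Gamma\le R$ for every partition.

Given $P$, colour its parts independently and uniformly with $K$ colours, and let $P'$ be the partition into colour classes. Observe that $\Gamma(P)$ is the sum, over directed edges $(i,j)$, of $\log d(j,P_s)$, where $P_s$ is the part containing $i$. Passing to $P'$ cannot decrease this count, and increases it by at most $d_j/K$ on average. The logarithm is $1$-Lipschitz on $[1,\infty)$, so $0\le\Exp_{\rm col}\Gamma(P')-\Gamma(P)\le R$. Thus $|\Gamma(P)-\Exp_{\rm col}\tilde\Gamma(P')|\le R$ for every graph, and
\[
|\Gamma(P)-\Exp\Gamma(P)|\le R+\Exp R+\max_{P'}|\tilde\Gamma(P')-\Exp\tilde\Gamma(P')|.
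\]
The maximum is over the $K^N=\exp(O(N\log d))$ colourings of $V$.

Fix $P'$. One edge changes $\tilde\Gamma(P')$ by at most $D=2(1+\log K)$. So the edge exposure martingale has increments at most $D$, and total conditional variance at most $\Sigma=CD^2Nd$. Freedman's inequality \cite{Fr} bounds the probability of a deviation $u$ by $2\exp(-u^2/(2\Sigma+2Du))$. For $u=Nd^{3/4}$ this is at most $2\exp(-N\sqrt d/(C\log^2d))$, and the union bound applies.
\end{proof}

\subsection{Main result}

We now assume also that $d=o(k)$, so that
\[
\eta=\frac dk+\frac{d\log^2N}n\to0.
\]
For $f:[k]\to[0,\infty)$ set $\Pi_i(f)=\sum_{T\subset S_i,\,|T|\ge2}\ \prod_{c\in T}f_c$.

\begin{lem}[Overlaps]
\label{lem:overlap}
Whp the memberships satisfy the following.
\begin{enumerate}
\item[(a)] $|V_c\cap V_{c'}|\le Cn\eta/d$ for all $c\ne c'$.
\item[(b)] For every $f$ whose sum $B=\sum_cf_c$ lies in $(0,k]$,
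\[
\sum_{i\in V}\log\big(1+\Pi_i(f)/B\big)\le CBn\eta/d.
\]
\item[(c)] For every $T\subset[k]$, at least $\big((|T|/k)^m-o(1)\big)N$ vertices have $S_i\subset T$.
\end{enumerate}
\end{lem}

\begin{proof}
Note that $n\eta/d=N/k^2+\log^2N$. Part (a) is Chernoff's bound. Part (c) follows from Hoeffding's inequality and a union bound over $2^k$ sets, since $k\to\infty$ and $k=o(N)$.

For (b), first let $\bar f$ be integer valued, with sum $\bar B\in[1,2k]$. There are at most $k^{\bar B}$ such functions for each $\bar B$. The variables $Y_i=\log(1+\Pi_i(\bar f)/\bar B)$ are independent and lie in $[0,D]$, where $D=m\log(1+2k)$. Also
\[
\Exp Y_i\le\frac C{\bar B}\sum_{t=2}^m(\bar B/k)^t\le\frac{C\bar B}{k^2}.
\]
Since $e^u\le1+2u$ on $[0,1]$, we have $\Exp\exp(\sum_iY_i/D)\le\exp(2\sum_i\Exp Y_i/D)$. So with probability at least $1-N^{-2\bar B}$,
\[
\sum_iY_i\le CN\bar B/k^2+2D\bar B\log N\le C\bar Bn\eta/d.
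\]
By the union bound, whp this holds for all $\bar f$.

For general $f$, let $\bar f_c=\lceil f_c\rceil$ if $f_c\ge1$, and $\bar f_c=0$ otherwise. Then $\bar B\le2B$. A product in $\Pi_i(f)$ with at least two factors $\ge1$ is bounded by a term of $\Pi_i(\bar f)$. Any other product is bounded by the product of its two largest factors. Hence
\[
\log\Big(1+\frac{\Pi_i(f)}B\Big)\le2^{m+1}\log\Big(1+\frac{\Pi_i(\bar f)}{\bar B}\Big)+\frac{2^m}B\sum_{\{c,c'\}\subset S_i}f_cf_{c'},
\]
where the first term is absent if $\bar f=0$. Sum over $i$, and use (a) for the last term.
\end{proof}

We condition on these events as well. Define
\[
F(U)=-\tilde\phi(x(U))+\frac1{nd}\sum_j\nu_j(U)\log(1+\nu_j(U)),
\qquad I_0=\log k-\frac{\Gamma(\{V\})}{d_V}.
\]

\begin{lem}
\label{lem:reduce}
Whp, every partition satisfies $I(P)\le I_0+\frac1k\sum_sF(P_s)+o(1)$.
\end{lem}

\begin{proof}
We have $H(Z)=\log k-\frac1k\sum_s\phi(k\pi(P_s))$ and $\phi\ge\tilde\phi$. For $t,t'\ge0$,
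\[
|\tilde\phi(t)-\tilde\phi(t')|\le C(|t-t'|+1/d)\log d.
\]
By (\ref{eq:deg}), $\sum_s|k\pi(P_s)-x(P_s)|=O(kd^{-1/3})$. Hence $H(Z)\le\log k-\frac1k\sum_s\tilde\phi(x(P_s))+o(1)$.

Next, $\Exp\Gamma(P)\le CNd\log d$ by (\ref{eq:jensen}). So Lemma \ref{lem:uniform} and (\ref{eq:deg}) give
\begin{equation}
\label{eq:gamma}
\frac{\Gamma(P)}{d_V}=\frac{\Exp\Gamma(P)}{Nd}+o(1).
\end{equation}
Now apply the upper bound in (\ref{eq:jensen}) and substitute in (\ref{eq:cost}).
\end{proof}

Set $\beta=\lambda(\ell+\log(ad))$ and $\gamma=1-\lambda/m$. Note that $\beta\to\infty$ and $\frac12\le\gamma<1$.

\begin{lem}[A single part]
\label{lem:part}
For $U\subset V$ let $x=x(U)$ and $x^*=\max_cx(U\cap V_c)$. Then
\[
F(U)\le\beta y(U)-\gamma(x-1)-\gamma(\sqrt x-1)^2-\frac\lambda m(x-x^*)+o(1+x).
\]
\end{lem}

\begin{proof}
We may assume that $U$ is not empty. The claim holds whenever $F(U)\le\beta y(U)-3x$. This covers $x>K$. Indeed, writing $\nu_j=\nu_j(U)$, we have $\sum_j\nu_j=ndx(1+O(\zeta))$ and $\nu_j\le Cd$. So for $x>K$,
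\[
F(U)\le-2x\log d+(1+o(1))x\log d\le-3x.
\]
From now on $x\le K$, so that $\tilde\phi(x)=x\log x$. Write $y_c=y(U\cap V_c)$.

\emph{Averaging over the endpoint of the walk.} By (\ref{eq:nu}),
\[
F(U)+x\log x=\mu x\sum_j\frac{\omega_j}N\log(1+\nu_j)+\lambda\sum_cy_c\sum_{j\in V_c}\frac{\omega_j}{nm_j}\log(1+\nu_j).
\]
The weights in each sum over $j$ add up to $1+O(\zeta)$. We may treat these sums as averages, at a total cost of $O(x\zeta\log d)=o(x)$.

In the first sum the average of $\nu_j$ is at most $Cdx/k$. In the sum for $c$, write $\nu_j=db_jy_c+r_j$. By (\ref{eq:nu}) and Lemma \ref{lem:overlap}(a), the average of $r_j$ is at most
\[
\frac{Cdx}k+\frac{Cd}n\sum_{c'\ne c}|V_c\cap V_{c'}|\,y_{c'}\le C\eta x.
\]
Choose a constant $C_1\ge1$ such that both averages are at most $C_1\eta x$, and set
\[
\Phi=1+C_1\eta x,\qquad f_c=\frac{d\,y_c}\Phi,\qquad B=\sum_cf_c=\frac{dx}\Phi\le\frac d\eta\le k.
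\]
By Jensen's inequality the first average of logarithms is at most $\log\Phi$. The quantity $1+r_j+db_jy_c$ is bounded both by $1+r_j+Ady_c$ and by $b_j(A+Ar_j+dy_c)$. So by Jensen's inequality and (\ref{eq:sizes}), the average for $c$ is at most
\begin{equation}
\label{eq:twobounds}
\log\Phi+\min\big\{\log(1+Af_c),\ \ell+\log(A+f_c)\big\}+O(\zeta).
\end{equation}

\emph{Each vertex gains from only one community.} For $i\in U$ let the \emph{centre} $c(i)$ be an element of $S_i$ with the largest $y_c$. Expand $y_c$ as a sum over $i\in U\cap V_c$. Use the second bound in (\ref{eq:twobounds}) when $c=c(i)$, and the first bound otherwise. For $c\in S_i\setminus\{c(i)\}$ we have $f_c\le1+f_cf_{c(i)}$, and so
\[
(A+f_{c(i)})\prod_{c\in S_i\setminus\{c(i)\}}(1+Af_c)\le f_{c(i)}+C+C\Pi_i(f).
\]
Therefore
\begin{equation}
\label{eq:centre}
F(U)\le-x\log\frac x\Phi+\frac\lambda n\sum_{i\in U}\frac{\omega_i}{m_i}\Big[\ell+\log\big(f_{c(i)}+C+C\Pi_i(f)\big)\Big]+o(x).
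\end{equation}

Let $U_c=\{i\in U:c(i)=c\}$, and suppose $y_c>0$. A vertex of $(U\cap V_c)\setminus U_c$ has a centre $c'\ne c$ with $y_{c'}\ge y_c$. There are at most $x/y_c$ such $c'$. By Lemma \ref{lem:overlap}(a),
\[
y_c-y(U_c)\le\min\Big\{y_c,\ \frac{C\eta x}{d\,y_c}\Big\}\le C\sqrt{x/d}.
\]
Set $\tau=\sqrt\eta+d^{-1/3}$. For large $N$ it follows that
\[
f_{c(i)}+C+C\Pi_i(f)\le\frac d\Phi\Big(y(U_{c(i)})+\tau(1+x)\Big)\Big(1+\frac{C\,\Pi_i(f)}{\tau B}\Big).
\]
We have $\log(1+tu)\le t\log(1+u)$ for $t\ge1$. So by Lemma \ref{lem:overlap}(b), the last factor contributes at most $CB\eta/(\tau d)\le C\sqrt\eta\,x$ to (\ref{eq:centre}). We obtain
\begin{equation}
\label{eq:pieces}
F(U)\le\beta y(U)-x\log\frac x\Phi+\lambda\sum_cy(U_c)\log\frac{y(U_c)+\tau(1+x)}{a\Phi}+o(x).
\end{equation}

\emph{Parts with $100m\le x\le K$.} Since $y(U_c)\le2$ and $a\ge1/m$, each logarithm in the sum is at most $\log(m(3+\tau x/\Phi))$, which is positive. Also $\lambda\sum_cy(U_c)\le x$. Hence
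\[
F(U)-\beta y(U)\le x\log\Big(\frac{3m}x+3mC_1\eta+m\tau\Big)+o(x)\le-3x.
\]

\emph{Parts with $x\le100m$.} Here $\log\Phi=o(1)$, so we may replace $\Phi$ by $1$ in (\ref{eq:pieces}). Let $u_c$ be the mass of the pure vertices in $U_c$. Then
\[
y(U_c)=\tfrac1mx(U_c)+(1-\tfrac1m)u_c,\qquad a=\tfrac1m+(1-\tfrac1m)(1-\rho),
\]
and $u_c\le(1+o(1))(1-\rho)$. The log-sum inequality gives
\begin{align*}
y(U_c)\log\frac{y(U_c)}a&\le\frac{x(U_c)}m\log x(U_c)+\Big(1-\frac1m\Big)u_c\log\frac{u_c}{1-\rho}\\
&\le\frac{x(U_c)}m\big(\log x^*+o(1)\big).
\end{align*}
The term with $u_c$ is absent when $\rho=1$.

Set $\tau'=\sqrt{\tau(1+100m)}$. If $y(U_c)\ge\tau'$, then adding $\tau(1+x)$ to $y(U_c)$ raises its logarithm by at most $\tau'$. If $y(U_c)<\tau'$, then the logarithm in (\ref{eq:pieces}) is at most $\log(2m\tau')<0$, and its coefficient $y(U_c)$ is at least $x(U_c)/m$. So the sum in (\ref{eq:pieces}) is at most
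\[
\frac xm\log(x^*+2m\tau')+o(1)\le\frac1m\big(x\log x+x^*-x\big)+o(1).
\]
Hence $F(U)\le\beta y(U)-\gamma x\log x-\frac\lambda m(x-x^*)+o(1)$. It remains to use $x\log x\ge2x-2\sqrt x=(x-1)+(\sqrt x-1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first record a consequence of (\ref{eq:nu}) and Lemma \ref{lem:overlap}(a). For $U\subset V_s$ and any $j$,
\begin{equation}
\label{eq:inside}
\Exp d(j,U)=d\,b_j\,y(U)\,\mathbf 1\{s\in S_j\}+O(\eta).
\end{equation}

\emph{A good partition.} Let $P^\circ$ put each $i$ in a uniformly chosen part from $S_i$, independently of the edges. By Bernstein's inequality, whp $y(P^\circ_s)=a+O(\zeta)$ and $\pi(P^\circ_s)=(1+o(1))/k$ for all $s$. So $H(Z)=\log k-o(1)$. All terms of $\Gamma$ are nonnegative. Keeping those with $j\in V_s$, and using (\ref{eq:jensen}), (\ref{eq:inside}) and (\ref{eq:sizes}), we get
\[
\frac{\Exp\Gamma(P^\circ)}{Nd}\ge\frac1N\sum_s\sum_{j\in V_s}ab_j\log(adb_j)-o(1)=\beta a-o(1).
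\]
By (\ref{eq:cost}) and (\ref{eq:gamma}), $I(P^\circ)\ge I_0+\beta a-o(1)$.

\emph{The structure of a near-optimal partition.} Let $P$ be near-optimal, and let $x_s,x_s^*$ be the quantities of Lemma \ref{lem:part} for $P_s$. Sum that lemma over the $k$ parts, and note that $\beta\zeta=o(1)$. By Lemma \ref{lem:reduce},
\[
I(P)\le I_0+\beta a-\frac1k\sum_s\Big[\gamma(\sqrt{x_s}-1)^2+\frac\lambda m(x_s-x_s^*)\Big]+o(1).
\]
Comparison with $P^\circ$ shows that the sum is $o(k)$. With the Cauchy--Schwarz inequality this gives
\begin{equation}
\label{eq:structure}
\sum_s|x_s-1|=o(k),\qquad\sum_s(x_s-x_s^*)=o(k).
\end{equation}

Let $c_s$ be a community that attains $x_s^*$. By (\ref{eq:structure}), all but $o(N)$ vertices lie in $\bigcup_s(P_s\cap V_{c_s})$. Let $T$ be the set of communities that are not of the form $c_s$. No vertex with $S_i\subset T$ lies in this union, so $|T|=o(k)$ by Lemma \ref{lem:overlap}(c). We can therefore make $s\mapsto c_s$ a bijection by changing $o(k)$ of its values. The parts affected have total mass $o(k)$, by (\ref{eq:structure}).

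Number the parts so that $c_s=s$, and set $Q_s=P_s\cap V_s$. Then $\mathcal X=V\setminus\bigcup_sQ_s$ has $o(N)$ vertices, which is the first assertion of the theorem. Moreover $\sum_s|x(Q_s)-1|=o(k)$, and $Q_s$ contains every pure vertex of $V_s\setminus\mathcal X$. The value $y(Q_s)$ is $\frac1mx(Q_s)$ plus $1-\frac1m$ times the pure mass of $Q_s$. Hence
\begin{equation}
\label{eq:balance}
\sum_s|y(Q_s)-a|=o(k).
\end{equation}

\emph{The rule.} We claim that
\begin{equation}
\label{eq:counts}
\sum_j\max_s\big|d(j,P_s)-a\,d\,b_j\mathbf 1\{s\in S_j\}\big|=o(Nd).
\end{equation}
The set $\mathcal X$ has total degree $o(Nd)$, so we may replace $P_s$ by $Q_s$.

For $s\notin S_j$ we use $d(j,Q_s)\le d(j,V_s)$. Here $\Exp d(j,V_s)=O(\eta)$ by (\ref{eq:inside}), and $\sum_s\Exp d(j,V_s)\le Cd$. So $\Exp\sum_{s\notin S_j}d(j,V_s)^2\le Cd$, and whp
\begin{equation}
\label{eq:foreign}
\sum_j\max_{s\notin S_j}d(j,V_s)=o(Nd).
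\end{equation}

For $s\in S_j$ we use a union bound. There are at most $(m+1)^N$ families of disjoint sets $Q_s\subset V_s$, and at most $2^{mN}$ choices of signs in
\[
\sum_j\sum_{s\in S_j}\pm\big(d(j,Q_s)-\Exp d(j,Q_s)\big).
\]
Each such sum is a linear form in the centred edge indicators, with coefficients at most $2$ in absolute value. By Bernstein's inequality it exceeds $Nd^{3/4}$ with probability at most $\exp(-N\sqrt d/C)$. So whp none of these sums exceeds $Nd^{3/4}$. Together with (\ref{eq:inside}), (\ref{eq:balance}) and $|V_s|\le Cn$, this proves (\ref{eq:counts}).

Since $b_j\ge1/A$, for all but $o(N)$ vertices $j$ the maximum in (\ref{eq:counts}) is less than $adb_j/4$. For these vertices $\hat S_j=S_j$.
\end{proof}

\subsection{Dense graphs}

In this subsection we work under the assumptions of Theorem \ref{thm:dense}. Let $M=\binom k2$, and call the pair $S_i$ the type of $i$. For a partition $P$, let $\kappa(s|T)$ be the fraction of the vertices of type $T$ that lie in $P_s$.

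For any such kernel $\kappa$, consider the following experiment. Choose a type $T$ uniformly. Given $T$, independently choose $Z$ from $\kappa(\cdot|T)$, and a type $T'$ with probability $|T\cap T'|/(2(k-1))$. Let $\bar I(\kappa)$ be the mutual information of $Z$ and $T'$. It is a continuous convex function of $\kappa$, because the channel from $T'$ to $Z$ is linear in $\kappa$.

\begin{lem}
\label{lem:population}
Whp, $I(P)=\bar I(\kappa)+o(1)$ for all partitions $P$.
\end{lem}

\begin{proof}
By Chernoff's bound, whp every type has $(1+O(\xi))N/M$ vertices, where $\xi=\sqrt k\,\zeta=o(1/\log N)$. Two distributions on $k$ points at total variation distance $u\le1/4$ have entropies that differ by $O(u\log(k/u))$, see \cite{CT}. With (\ref{eq:deg}) and $k\le d$, this shows that $H(Z)$ is the same in the graph and in the experiment, up to $o(1)$.

By Lemma \ref{lem:uniform} and (\ref{eq:jensen}), replacing all counts by their expectations in $H(Z|Y)=(\Gamma(\{V\})-\Gamma(P))/d_V$ costs $O(d^{-1/4}+k/d)$. The result is a sum over $j$, with weights $(1+O(\xi))/N$, of the entropies of the distributions $s\mapsto\Exp d(j,P_s)/\Exp d_j$. By (\ref{eq:model}), each of these is within $O(\xi)$ in total variation of the law of $Z$ given $T'=S_j$. Hence $H(Z|Y)=H(Z|T')+o(1)$.
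\end{proof}

A deterministic kernel is a decomposition of the complete graph on $[k]$ into graphs $\cG_1,\dots,\cG_k$. For a graph $\cG$ on $[k]$ with $t$ edges and degrees $\delta_c$, set
\[
J(\cG)=\sum_c\phi(\delta_c)-2\phi(t)+\frac\Xi{k-1},\qquad
\Xi=\sum_{c<c'}\big[\phi(\delta_c+\delta_{c'})-\phi(\delta_c)-\phi(\delta_{c'})\big].
\]
The label of $\cG$ has probability $t/M$. Given $T'=\{c,c'\}$, it has probability $(\delta_c+\delta_{c'})/(2(k-1))$. Therefore
\begin{equation}
\label{eq:decomp}
\bar I=\log\frac k4+\frac1{2M}\sum_sJ(\cG_s).
\end{equation}

For real $t>0$ define $r=r(t)>1$ by $r(r-1)=2t$, and set
\[
J_0(t)=2t\log\frac2r+\frac{2t(r-1)}{k-1}\log2.
\]
When $r$ is an integer, this is the value of $J$ on a clique with $r$ vertices. Let $t_0=M/k=(k-1)/2$, and let $\Lambda$ be the tangent line to $J_0$ at $t_0$.

On $[t_0/2,2t_0]$ we have $J_0(t)=t\log(2/t)+O(k^{1/2})$. The first two derivatives of the remainder are $O(k^{-1/2})$ and $O(k^{-3/2})$. So for large $k$ the function $J_0$ is strictly concave on this interval. Also, for all $t\ge0$, as $k\to\infty$,
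\begin{equation}
\label{eq:tangent}
t\log(2/t)-\Lambda(t)=-t_0\,g(t/t_0)+o(t+t_0),\qquad g(x)=x\log x-x+1.
\end{equation}

\begin{lem}[Cliques are extremal]
\label{lem:clique}
Let $\cG$ be a graph on $[k]$ with $t$ edges and $v$ non-isolated vertices.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is $\epsilon'>0$ such that, for large $k$, we have $J(\cG)\le\Lambda(t)-\epsilon'(t+t_0)$ unless $|t/t_0-1|\le\epsilon$ and $v\le\epsilon k$.
\item[(b)] For large $k$ we have $J(\cG)\le\Lambda(t)$. Equality holds if and only if $t=t_0$ and the edges of $\cG$ form a clique.
\end{enumerate}
\end{lem}

\begin{proof}
Write $x=t/t_0$. A term of $\Xi$ vanishes if $\delta_c\delta_{c'}=0$. It is at most $(\delta_c+\delta_{c'})\log2$, and also at most $2\sqrt{\delta_c\delta_{c'}}$, since $\log(1+u)\le\sqrt u$. In particular
\begin{equation}
\label{eq:xi}
\frac\Xi{k-1}\le x(v-1)\log2\le2t\log2.
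\end{equation}

(a) Consider a sequence of graphs with $k\to\infty$ and $J(\cG)\ge\Lambda(t)-o(t+t_0)$. It suffices to show that $x\to1$ and $v=o(k)$.

We have $\sum_c\phi(\delta_c)=\sum_{cc'\in\cG}\log(\delta_c\delta_{c'})$. We will apply Jensen's inequality to sets of edges: if the products $\delta_c\delta_{c'}$ on $t'$ edges add up to at most $\Sigma$, then their logarithms add up to at most $t'\log(\Sigma/t')$. For the set of all edges we can take $\Sigma=2t^2$. With (\ref{eq:tangent}) and (\ref{eq:xi}) this gives $g(x)\le2x\log2+o(1+x)$. So $x$ stays bounded away from $0$ and $\infty$.

Call $c$ light if $1\le\delta_c\le\log k$. Suppose that $\sigma t$ edges have exactly one light end, and $\sigma't$ edges have two. Bounding the latter edges directly, and the others by Jensen's inequality, we get
\[
\sum_c\phi(\delta_c)\le t\log(2t)-\sigma't\log\frac{2t}{\log^2k}+t.
\]
This forces $\sigma'\to0$. So the light vertices have total degree $(\sigma+o(1))t$.

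The neighbours of a light vertex have total degree at most $t+\log^2k$. So for the edges with one light end we can take $\Sigma=(\sigma+2\sigma')t(t+\log^2k)$. For the edges with no light end we can take $\Sigma=\frac12(2t-\sigma t)^2$. It follows that
\[
\sum_c\phi(\delta_c)\le t\big[\log(2t)-\sigma\log2+\psi(\sigma)+o(1)\big],\qquad
\psi(\sigma)=(1-\sigma)\log\frac{(1-\sigma/2)^2}{1-\sigma},
\]
with $\psi(1)=0$.

In $\Xi$, the pairs that contain a vertex of degree above $\log k$ contribute at most $2\cdot(2t/\sqrt{\log k})\cdot2t=o(kt)$. There are at most $\min\{k,t+o(t)\}$ light vertices. Hence
\[
\frac\Xi{k-1}\le t\big[\sigma\min\{1,x/2\}\log2+o(1)\big].
\]
Combining these bounds with (\ref{eq:tangent}),
\begin{equation}
\label{eq:light}
\frac{J(\cG)-\Lambda(t)}t\le-\frac{g(x)}x-\sigma(1-x/2)_+\log2+\psi(\sigma)+o(1).
\end{equation}

We need two elementary bounds. First, put $z=\sqrt{1-\sigma}$ and apply $2\log w\le w-1/w$ to $w=(1+z^2)/(2z)\ge1$. This gives
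\[
\psi(\sigma)\le\sigma\,\frac{z-z^3}{2(1+z^2)}\le\frac\sigma6,
\]
because $z-z^3\le(1+z)/4\le(1+z^2)/3$. Second, the derivative of $g(x)/x$ is $(x-1)/x^2\le\frac14<\frac12\log2$. So $g(x)/x+(1-x/2)_+\log2$ is smallest at $x=2$, where it equals $\log2-\frac12$.

The right side of (\ref{eq:light}) is therefore at most
\[
-(1-\sigma)\frac{g(x)}x-\sigma\Big(\log2-\frac23\Big)+o(1).
\]
Since $\log2>\frac23$, we conclude that $\sigma\to0$ and $x\to1$. Finally, $v\le(\sigma+2\sigma')t+2t/\log k=o(k)$.

(b) By (a) we may assume that $|x-1|\le1/100$ and $v\le t/40$. We claim that
\begin{equation}
\label{eq:exact}
\sum_c\phi(\delta_c)+v\le2t\log(r-1)+r.
\end{equation}

We first prove (\ref{eq:exact}) for every graph with at least one edge and no vertex of degree one. Let $\mathbf A$ be the adjacency matrix on the non-isolated vertices, and let $\theta\ge2$ be its largest eigenvalue. Jensen's inequality and the Rayleigh quotient of the vector $(\sqrt{\delta_c})$ give
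\[
\sum_c\phi(\delta_c)\le2t\log\Big(\frac1t\sum_{cc'\in\cG}\sqrt{\delta_c\delta_{c'}}\Big)\le2t\log\theta.
\]
We bound $\theta$ as in \cite{HSF}. The neighbours of $c$ have total degree at most $2t-\delta_c-2(v-1-\delta_c)$. So each row sum of $\mathbf A^2-\mathbf A$ is at most $2t-2(v-1)$. Multiplying by a nonnegative eigenvector gives $\theta^2-\theta\le2t-2(v-1)$.

The number $\theta_0=r-1$ satisfies $\theta_0^2-\theta_0=2t-2(r-1)$. Also $v\ge r$, since $\binom v2\ge t$. Hence $(\theta_0-\theta)(\theta_0+\theta-1)\ge2(v-r)\ge0$, and so $\theta_0-\theta\ge(v-r)/\theta_0$. As $2t\ge\theta_0^2$, we get $2t\log(\theta/\theta_0)\le-(v-r)$. This is (\ref{eq:exact}).

For the given $\cG$, delete pendant edges one at a time until none is left. There are at most $v$ deletions, so the number $t'$ of remaining edges is always at least $39v$. One deletion lowers the left side of (\ref{eq:exact}) by at most $\log v+3$. It lowers the right side by at least
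\[
2\log(r(t')-1)\ge\log t'>\log v+3.
\]
So (\ref{eq:exact}) for the final graph implies (\ref{eq:exact}) for $\cG$.

By (\ref{eq:exact}), (\ref{eq:xi}) and concavity,
\[
J(\cG)\le J_0(t)-(1-x\log2)(v-r)\le J_0(t)\le\Lambda(t).
\]
Equality requires $v=r$, which means that $\cG$ is a clique, and $t=t_0$. Conversely, such a clique gives equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
The edge counts $t_s$ of a decomposition add up to $kt_0$. With $r_0=r(t_0)$, equation (\ref{eq:decomp}) becomes
\begin{equation}
\label{eq:deficit}
\bar I=I^*-\frac1{2M}\sum_{s=1}^k\big[\Lambda(t_s)-J(\cG_s)\big],\qquad I^*=\log\frac k{2r_0}+\frac{\log2}{r_0}.
\end{equation}
For large $k$ each bracket is nonnegative. Given any kernel $\kappa$, \emph{round} it by assigning each type $T$ a label from $\kappa(\cdot|T)$, independently. By convexity, $\bar I(\kappa)$ is at most the expected value of $\bar I$ after rounding. In particular $\bar I(\kappa)\le I^*$.

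(a) By the prime number theorem there is a prime $q$ with $k'=q^2+q+1\le k$ and $k'\sim k$. Map $[k]$ onto the points of a plane of order $q$, at most two to one. Assign each type to a line through the images of its elements.

Each line receives between $\binom{q+1}2$ and $\binom{2q+2}2$ types, and the lower bounds add up to $(1-o(1))M$. So the density of $Z$ with respect to the uniform law on lines is bounded, and tends to $1$ in mean. Hence $H(Z)=\log k-o(1)$. Given $T'$, the label $Z$ takes at most $2q+2$ values. Thus $\bar I\ge\log k-\log(2q+2)-o(1)=I^*-o(1)$.

By Lemma \ref{lem:population}, the kernel of a near-optimal $P$ has $\bar I(\kappa)\ge I^*-o(1)$. After rounding, the sum in (\ref{eq:deficit}) therefore has expectation $o(M)$. Fix $\epsilon>0$. By Lemma \ref{lem:clique}(a), the graphs $\cG_s$ with more than $\epsilon k$ non-isolated vertices have $o(M)$ edges in total, in expectation. The other graphs have maximum degree at most $\epsilon k$. So
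\[
\sum_s\max_c|P_s\cap V_c|\le\frac{2N}M\sum_s\max_c\Exp\,\delta_c(\cG_s)\le\frac{2N}M\big(\epsilon k^2+o(M)\big).
\]
Since $\epsilon$ is arbitrary, this proves (a).

(b) Here $r_0=q+1$. By Lemma \ref{lem:clique}(b), a deterministic kernel attains $I^*$ exactly when it decomposes the complete graph into cliques with $q+1$ vertices. These decompositions are the projective planes of order $q$, and by assumption one exists.

If a general kernel attains $I^*$, then so does each rounding of positive probability. Two planes cannot differ in the label of just one type, since all their lines have $t_0$ edges. So every maximizing kernel is deterministic. As $k$ is fixed, the set of kernels is compact. By Lemma \ref{lem:population}, the kernel of a near-optimal $P$ is within $o(1)$ of a plane. This is the first assertion.

The number of planes on $[k]$ does not depend on $N$, and $o(N)$ vertices have total degree $o(Nd)$. Chebyshev's inequality, applied to each plane partition, now shows that all but $o(N)$ vertices $j$ satisfy
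\[
\frac{d(j,P_s)}d=\frac{|S_j\cap\text{line }s|}{2(q+1)}+o(1)\qquad\text{for all }s.
\]
For these vertices the line through $S_j$ has the largest count, so it belongs to $\hat S_j$. If $\hat S_j=S_j$, this line must therefore be numbered by an element of $S_j$. At most $q$ of the $\binom{q+1}2$ types on a line contain any given element. This gives the fraction $2/(q+1)$.
\end{proof}

\subsection{Modularity and the map equation}

Write $\pi_s=\pi(P_s)$, $W_s=\Prob(X\in P_s,\,Y\in P_s)$ and $e_s=\pi_s-W_s$. Then $W=\sum_sW_s$ is the fraction of edges inside parts. The modularity of $P$ is $W-\sum_s\pi_s^2$. Up to a term that does not depend on $P$, the two-level map equation is
\[
\mathcal M(P)=\phi(1-W)-2\sum_s\phi(e_s)+\sum_s\phi(e_s+\pi_s).
\]

\begin{proof}[Proof of Theorem \ref{thm:cuts}]
Let $P'$ put each vertex $i$ in part $\max S_i$. By Bernstein's inequality, whp $y(P'_s)=(s/k)^{m-1}+o(1)$ and $\pi(P'_s)\le C/k$ for all $s$. By (\ref{eq:inside}) and Chebyshev's inequality, whp
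\[
W(P')=\frac\lambda k\sum_sy(P'_s)^2+o(1)=\frac\lambda{2m-1}+o(1).
\]
The modularity of $P'$ is $W(P')-o(1)$. So a modularity maximizer has $W\ge W(P')-o(1)$.

The same holds for a minimizer of $\mathcal M$. Indeed, $e_s,W_s\le\pi_s$, so every partition with at most $k$ parts satisfies
\[
\mathcal M(P)\ge-1+\sum_sW_s\log\pi_s\ge-1+\sum_s\phi(W_s)\ge-2-W\log k.
\]
On the other hand, $\pi(P'_s)\le C/k$ gives
\[
\mathcal M(P')\le2(1-W(P'))\log k-(2-W(P'))\log k+C=-W(P')\log k+C.
\]

Now take any partition, with any numbering, and let $\mathcal X=\{j:\hat S_j\ne S_j\}$. For $j\notin\mathcal X$ the largest count $d(j,P_s)$ is attained in $S_j$, and the other $m-1$ counts in $S_j$ are at least half as large. So the largest count is at most $\frac2{m+1}\sum_{s\in S_j}d(j,P_s)$. Counting edges from their other end,
\[
\sum_j\sum_{s\in S_j}d(j,P_s)=\sum_s\sum_{i\in P_s}d(i,V_s)\le\sum_i\max_sd(i,V_s)\le\Big(\frac\lambda m+o(1)\Big)Nd.
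\]
The last bound holds whp, by (\ref{eq:foreign}) and because $\Exp|d(i,V_s)-db_i|\le C\sqrt d$ for $s\in S_i$. Hence
\[
W\le\frac{2\lambda}{m(m+1)}+\pi(\mathcal X)+o(1).
\]
For an optimizer of either cost it follows that
\[
\pi(\mathcal X)\ge\frac{\lambda(m-1)(m-2)}{m(m+1)(2m-1)}-o(1).
\]
The right side is bounded away from zero for $m\ge3$. By (\ref{eq:deg}), $\pi(\mathcal X)\le C|\mathcal X|/N+o(1)$, which completes the proof.
\end{proof}

\end{document}
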